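# Branching Extrapolation and Data Amplification Without Additivity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study data amplification: using $n$ observations from each of $d$ discrete distributions to reproduce the mean of the empirical plug-in estimator on $an$ observations. For additive, regular, Lipschitz properties, Hao and Li (2020) achieve error $\varepsilon d$ with $a$ of order $\varepsilon\sqrt{(\log n)/d}$.

We remove additivity and regularity. Our results cover every Lipschitz property of *order* $r$, meaning a sum of functions of at most $r$ probabilities each. Only the sum must be Lipschitz. The summands may be arbitrarily large and may overlap arbitrarily. We show that the optimal amplification factor is $\Theta(1+\log n/(r+\log(1/\varepsilon)))$. For $d=n^{o(1)}$, $a\ge2$ and $ar=o(\log n)$, the optimal error is $d\,n^{-(1+o(1))/(2a)}$.

Our second result attains error $O(d\,n^{-c/a})$ with one estimator that uses the property only as a black box. It is a fixed linear combination of $O(\log n)$ plug-in values, computed on randomly weighted subsamples. We also improve the sample bounds of Hao and Li for tolerant independence testing.

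**Keywords:** Property Estimation; Data Amplification; Analytic Continuation; Bootstrap

## 1. Introduction

Many inference tasks ask for one number that depends on several unknown distributions, such as a divergence or a distance from independence. The usual estimate evaluates that number at the empirical distributions. Over a large alphabet, its error is often dominated by bias. Data amplification, introduced by Hao et al. (2018), asks for an estimator that behaves at every distribution like the empirical estimator with a larger sample.

Hao and Li (2020) proved a general amplification theorem for multiple distributions. For a single distribution, Hao and Orlitsky (2020) obtained the larger factor $\varepsilon^2\log n$ at additional error $O(\varepsilon)$. Both constructions split the property into small Lipschitz pieces, estimate each piece, and add the errors.

We show that such pieces are unnecessary. It suffices that the property as a whole is Lipschitz and has low interaction order. Some such properties owe their smoothness entirely to cancellation, and cannot even be approximated by averages of bounded functions of few probabilities. We determine the optimal amplification factor for the whole class, and give an estimator that never sees a decomposition of the property.

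**Paper outline** Section 2 gives examples, and Section 3 states the results. Section 4 describes the method and both estimators. Section 5 discusses earlier work. The proofs occupy the appendices, beginning with a guide in Appendix A.

## 2. Three Examples of Low-Order Properties

**Notation** Let $\Delta_k$ be the set of distributions on $[k]$. We view $p\in\Delta_k^d$ as a vector indexed by $V:=[d]\times[k]$. A function has *order* $r$ if it is a sum of real functions that each depend on at most $r$ coordinates. Logarithms are natural. The letters $c,C$ denote positive absolute constants that may change between occurrences; numbered constants are fixed.

ADDITIVE PROPERTIES

A property $\sum_j f_j(p_1(j),\dots,p_d(j))$ has order $d$. Instances include the $\ell_1$ distance, the triangular discrimination, and the intersection kernel $\sum_j\min_i p_i(j)$.

DISTANCE FROM INDEPENDENCE

For $p_0$ on $[k_1]\times\dots\times[k_d]$ and $p_i$ on $[k_i]$, the quantity $\|p_0-p_1\otimes\dots\otimes p_d\|_1$ has order $d+1$. It is not additive.

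SIGNED FOURIER MOMENTS

Take $d=1$ and the alphabet $\mathbb F_2^h$, with $h$ even and $k=2^h$. For signs $\epsilon_w$, let

$$y(j):=\min\{kp(j),1\},\qquad \hat y(w):=\frac1k\sum_j y(j)(-1)^{w\cdot j},\qquad f(p):=\frac13\sum_w\epsilon_w\hat y(w)^3 .$$

This property has order 3. Parseval's identity gives $|\partial f/\partial y(j)|\le 1/k$, so it is 1-Lipschitz in each probability.

Now let $\epsilon$ be bent, meaning that all its Fourier coefficients are $\pm k^{-1/2}$. At the uniform distribution on a hyperplane $w^\perp$, the property equals $(\epsilon_0+\epsilon_w)/24$. On these distributions, a function of $t$ probabilities depends on only $t$ linear forms in $w$. If it is bounded by 1, its correlation with $\epsilon_w$ is therefore $O(2^{t/2}k^{-1/2})$. Consequently, no combination of such functions with $t\le h/2$ and total weight $o(k^{1/4})$ approximates $f$ to within $1/50$. Our theorems apply to $f$ with $r=3$.

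## 3. Main Results

**Definitions** We observe $n$ independent draws from each of $p_1,\dots,p_d$. Let $a\ge1$ be such that $m:=an$ is an integer, and let $\hat p_m$ be the tuple of empirical distributions from $m$ draws each. The target of amplification is

$$f_m(p):=\mathbb E[f(\hat p_m)].$$

Estimators may be randomized. We also write

$$W(p):=\sum_{v\in V}\min\Big\{p_v,\sqrt{p_v/m}\Big\}\le d\min\Big\{1,\sqrt{k/m}\Big\}.$$

**Assumptions** Unless stated otherwise, $f:[0,1]^V\to\mathbb R$ satisfies two conditions.

1. **[Lipschitzness]** It is 1-Lipschitz in each coordinate.
2. **[Low order]** It has order $r\ge1$.

We extend $f$ to $\mathbb R_+^V$ by clipping each coordinate at 1, which preserves both conditions.

**Theorems and corollaries** Our main theorem holds for every alphabet size.

**Theorem 1** *Let $\delta\in(0,1)$, suppose $u:=\log(3d/\delta)\le n/16$, and put $L:=\frac1{2a}\log\frac nu$. There is an estimator $\hat f$ such that, for every $p\in\Delta_k^d$, with probability at least $1-\delta$,*

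$$|\hat f-f_m(p)|\le d\,e^{-L}\,(2+L/r)^{Cr}.$$

The bound is at most $de^{-L/2}$ once $L/r$ exceeds an absolute constant. It is $de^{-(1-o(1))L}$ when $L/r\to\infty$.

Theorem 1 of Hao and Li (2020) assumes $36a^2\tau d\le\log n$, and gives error $4d/\sqrt\tau$ with failure probability $\tilde O(n^{-1/6})$. Under that assumption, and for $a\tau\ge C$, our theorem with $r=d$ and $u=\sqrt n$ gives error $de^{-4a\tau d}$ with failure probability $3de^{-\sqrt n}$.

The next theorem gives up a constant factor in the exponent in exchange for speed and universality. Its estimator $\hat f_D$ evaluates $f$ at $D$ points and uses $O(Ddn+D^2)$ further arithmetic and sampling operations. The points and coefficients do not depend on $f$, $r$ or $k$.

**Theorem 2** *Let $D\ge Car$ be an integer and let $1\le u\le n/16$. For every $p\in\Delta_k^d$, with probability at least $1-3dDe^{-u}$,*

$$|\hat f_D-f_m(p)|\le 6e^{-D/(16a)}W(p)+18\cdot22^D\sqrt{\frac{du}{n}}+\frac d{\sqrt m}.$$

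With $D=\lfloor(\log n)/13\rfloor$ and $u=n^{1/4}$, the error is $O(dn^{-c/a})$ whenever $a\le c(\log n)/r$.

The following lower bound applies to all estimators, including those designed for one particular property.

**Theorem 3** *Let $n\ge C$, $d\le\sqrt n$, $a\ge2$, and $\bar L:=\frac1{2a}\log(nd)$. For absolute constants $a_0,c_1>0$, put*

$$\ell_*:=\begin{cases}1+\bar L,&a<a_0,\\ 1+\max\{0,\bar L-c_1r\},&a\ge a_0.\end{cases}$$

*There are $k$ and a Lipschitz property of order $r$ for which every estimator satisfies*

$$\Pr\big(|\hat f-f_m(p)|>c\,d\,\ell_*^{-3}e^{-\ell_*}\big)>1/3$$

*at some $p\in\Delta_k^d$. If $r\le d$, the property can be chosen additive.*

Suppose $d=n^{o(1)}$ and $2\le a=o(\log n)$. Theorems 1 and 3 show that the optimal error is $d\,n^{-(1+o(1))/(2a)}$ if $ar=o(\log n)$. For $a\ge a_0$, this condition is also necessary.

Let $a^\star$ be the supremum of the factors $a$ at which every Lipschitz property of order $r$, over every alphabet, admits an estimator of $f_m$ with error at most $\varepsilon d$ and success probability at least $2/3$ at every $p$.

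**Corollary 1** *For $n\ge C$, $d\le\sqrt n$ and $n^{-1/3}\le\varepsilon\le c$,*

$$a^\star=\Theta\Big(1+\frac{\log n}{r+\log(1/\varepsilon)}\Big).$$

*If also $d/\varepsilon=n^{o(1)}$ and $r=o(\log(1/\varepsilon))$, then*

$$a^\star=(1+o(1))\frac{\log n}{2\log(1/\varepsilon)}.$$

*Both statements hold for the class of additive Lipschitz properties, with $r=d$.*

Amplification also yields a sample bound for the property value itself.

**Corollary 2** *For $0<\varepsilon\le1$, one can estimate $f(p)$ to within $\varepsilon$, with probability at least $2/3$, using*

$$n=O\Big(\frac{kd^2}{\varepsilon^2(1+(\log k)/r)}\Big).$$

Hao and Li's bound for additive properties is $O(kd^{7/2}/(\varepsilon^3\sqrt{\log k}))$. For one of their examples, approximation by a property of lower order improves on the worst-case factor $(\log n)/d$.

**Corollary 3** *Let $f$ be the intersection kernel and $0<\varepsilon\le1/3$. One can estimate $f_m(p)$ to within $2\varepsilon$, with probability at least $2/3$, whenever*

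$$1\le a\le\frac{c\log n}{\sqrt{d\log(1/\varepsilon)}+\log(1/\varepsilon)}.$$

**High-dimensional independence testing** Here we receive independent samples from $p_0,p_1,\dots,p_d$, possibly of different sizes.

**Theorem 4** *Let $k_0:=\prod_{i=1}^d k_i$ and $\kappa:=\min_ik_i$. Suppose $\log\kappa\ge Cd$ and $0<\varepsilon\le1$. Sample sizes*

$$n_0=O\Big(\frac{k_0d}{\varepsilon^2\log\kappa}\Big),\qquad n_i=O\Big(\frac{k_id^3}{\varepsilon^2\log\kappa}\Big)\quad(i\in[d])$$

*suffice to estimate $\|p_0-p_1\otimes\dots\otimes p_d\|_1$ to within $\varepsilon$ with probability at least $2/3$.*

Three limitations remain. The order-dependent terms in the exponents of Theorems 1 and 3 differ by a factor of order $\log(2+L/r)$. We prove no running-time bound for the estimator of Theorem 1. Finally, the hard properties in Theorem 3 need not satisfy Hao and Li's regularity condition, which requires $f_j$ to vanish whenever one of its arguments does.

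## 4. Our Techniques and Estimators

Imagine a sample of size $\mathrm{Poi}(m)$ in which every observation starts a critical birth–death process with unit rates. At time $t-1$, each family survives with probability $1/t$, and a surviving family has geometric size with mean $t$ (Kendall, 1948). The population is therefore a sample of size $\mathrm{Poi}(m/t)$ with geometric weights. For $t\ge2a$, we can simulate it from our data with high probability.

Put $s=2t-1$, and let $\phi(s)$ be the expected plug-in value of this population. Our target is essentially $\phi(1)$, and we reach it by extrapolation.

Our first technical step continues the law of each count to the half-plane $\operatorname{Re}s>0$. The result is a complex measure whose total variation is bounded uniformly in the unknown probability (Appendix C).

Multiplying these bounds over all coordinates would give an exponent $dk$. Our second step replaces it by $O(r)$, using only a bound on $f$ as a whole (Appendix D). It places the complex product measure in a polynomial family that contains probability measures. Along this family, the integral of $f$ is a polynomial of degree at most $r$.

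**The bootstrap estimator** For $l\in[D]$, set

$$s_l:=4a(1+l/D),\qquad t_l:=(s_l+1)/2,\qquad J:=\lfloor D/(40a)\rfloor,$$

$$c_l:=\frac{2s_l-1}{s_l}\Big(\frac2{1+s_l}\Big)^J\prod_{h\ne l}\frac{(s_h-1)(s_h+s_l-1)}{s_h(s_h-s_l)}.$$

From each sample, take the first $\mathrm{Poi}(m/t_l)$ observations. Give them independent geometric weights on $\{1,2,\dots\}$ with mean $t_l$. Let $Z_l\in\mathbb N^V$ record the total weight at each coordinate. The estimator of Theorem 2 is

$$\hat f_D:=\frac{\sum_lc_lf(Z_l/m)}{\sum_lc_l}.$$

**The contour estimator** The sharp exponent uses complex $s$. Define

$$\psi_s(z):=\frac{2(1-z)}{(s+1)-(s-1)z},$$

and let $\omega_{s,b}$ be the complex measure on $\mathbb N$ with generating function $1-b\psi_s(z)$. Set

$$n':=n-2\sqrt{nu},\qquad b:=m/n',\qquad \eta:=r/(2r+L).$$

Let $N$ be the count vector of the first $\mathrm{Poi}(n')$ observations from each sample. Subtracting a constant, assume $f(0)=0$. With the integer $C_0$ from Lemma 4, define

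$$\hat\phi_s(N):=\int f(y/m)\,d\Big(\bigotimes_v\omega_{s,b}^{*N_v}\Big)(y),\qquad K(s):=e^{L(s-1)}\Big(\frac2{1+s}\Big)^{C_0r+1}.$$

The estimator of Theorem 1 is

$$\hat f:=\operatorname{Re}\frac1{2\pi\mathrm i}\int_{\operatorname{Re}s=b+\eta}\hat\phi_s(N)K(s)\frac{ds}{s-1},$$

with the line oriented upward.

All Poisson sizes are drawn independently. If one exceeds $n$, the estimator returns an arbitrary value. We analyze both estimators on infinite sample sequences and then add the probability of such an overrun.

## 5. Prior Results and Technique Comparisons

### 5.1. Property Estimation

**Amplification and polynomial approximation** The closest results are those of Hao et al. (2018), Hao and Orlitsky (2020), and Hao and Li (2020), described above. Logarithmic savings for specific properties go back to Valiant and Valiant (2011), Jiao et al. (2015), and Wu and Yang (2016). Jiao et al. (2018) treat the $\ell_1$ distance, and Hao and Orlitsky (2019) treat additive Lipschitz properties of one distribution. Corollary 2 recovers the rate $k/(\varepsilon^2\log k)$ known in these two cases. Local moment matching (Han et al., 2018) also handles non-additive properties, provided they are symmetric.

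**Predicting the unseen** Polynomially small extrapolation error is known for the number of unseen species (Orlitsky et al., 2016), also with several populations (Raghunathan et al., 2017). Polyanskiy and Wu (2019) found the sharp exponent for one population using complex analysis. Our contour argument follows the three-lines principle used in that line of work. Our one-coordinate lower bound is essentially their species lower bound at sample size $2m$. We prove a version whose loss is polynomial in $\ell_*$, uniformly in $a$.

**Bias correction by resampling** Adding noise and extrapolating backward is the idea of SIMEX (Cook and Stefanski, 1994). Combinations of plug-in estimates at several sample sizes are analyzed by Jiao and Han (2017) in the binomial model, and by Koltchinskii and Li (2023) for smooth functionals. Geometric weights keep all our evaluations on the same grid $m^{-1}\mathbb N^V$ and make their means analytic in $s$.

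**The polynomial method** Viewing an expectation as a low-degree polynomial in a noise parameter is standard in Boolean analysis; see Filmus et al. (2016) and Eskenazis and Ivanisvili (2020). Lemma 3 adapts this idea to complex measures.

### 5.2. Property Testing

Hao and Li (2020) obtained sublinear sample bounds for tolerant independence testing. For fixed $d$ and comparable $\log k_i$, Theorem 4 improves their bounds by a factor of order $\sqrt{\log\kappa}/\varepsilon$. Our lower bound uses the classical connection between the dual distance of a code and limited independence (MacWilliams and Sloane, 1977).

## Appendix A. Outline

Appendix B collects facts about Poisson sampling. Appendix C studies one coordinate at complex time, and Appendix D passes to all coordinates. Appendices E, F and G prove Theorems 1, 2 and 3. Appendix H proves the corollaries, and Appendix I proves Theorem 4.

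## Appendix B. Poisson Sampling and Concentration

Let $f$ be 1-Lipschitz in each coordinate on $\mathbb R_+^V$. Put $\Phi(x):=\mathbb Ef(M/m)$, where the $M_v\sim\mathrm{Poi}(mx_v)$ are independent. Then

$$|\Phi(x)-\Phi(x')|\le\|x-x'\|_1,\qquad|\Phi(p)-f_m(p)|\le\frac d{\sqrt m},\qquad|\Phi(p)-f(p)|\le2W(p).\tag{1}$$

The first bound uses the monotone coupling of Poisson variables. For the second, take both samples as prefixes of one sequence and use $\mathbb E|\mathrm{Poi}(m)-m|\le\sqrt m$. The third uses $\mathbb E|\mathrm{Poi}(\mu)-\mu|\le\min\{2\mu,\sqrt\mu\}$.

We also use the standard tail bound

$$\Pr(\mathrm{Poi}(\lambda)>n)\le e^{-(n-\lambda)^2/(2n)}\qquad(\lambda\le n).\tag{2}$$

The next proof follows the symmetrization argument of Kontorovich (2014).

**Lemma 1** *Let $Z_v$ be independent compound Poisson variables with rates $\Lambda_v$ summing to $\Lambda$. Suppose their jumps are geometric on $\{1,2,\dots\}$ with mean $t\ge1$. If the real function $G$ is 1-Lipschitz in each coordinate and $0<u\le\Lambda$, then*

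$$\Pr\big(|G(Z)-\mathbb EG(Z)|>4t\sqrt{\Lambda u}\big)\le2e^{-u}.$$

**Proof** Conditionally on the past, each Doob martingale increment equals $g(Z_v)-\mathbb Eg(Z_v)$ for a 1-Lipschitz $g$. Let $Z_v'$ be an independent copy and $\xi$ a jump. For $|\theta|t\le1/2$,

$$\mathbb Ee^{\theta(g(Z_v)-\mathbb Eg(Z_v))}\overset{(a)}\le\mathbb E\cosh(\theta(Z_v-Z_v'))=e^{2\Lambda_v(\mathbb E\cosh(\theta\xi)-1)}\overset{(b)}\le e^{4\Lambda_vt^2\theta^2}.$$

Here $(a)$ uses Jensen's inequality and symmetry, and $(b)$ uses $\mathbb E\xi^j\le j!\,t^j$. Apply Chernoff's bound with $\theta=\pm\sqrt{u/\Lambda}/(2t)$. ∎

## Appendix C. Basic Case: One Coordinate

For $\operatorname{Re}s>0$ and $\mu\ge0$, let $\nu_{s,\mu}$ be the complex measure on $\mathbb N$ with generating function $e^{-\mu\psi_s(z)}$.

The function $\psi_s$ is analytic beyond the closed unit disc, locally uniformly in $s$, and $\psi_s(1)=0$. Hence $\nu_{s,\mu}$ and $\omega_{s,b}$ have total mass 1. Their atoms are holomorphic in $s$ and decay geometrically, locally uniformly in $s$.

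For real $s=2t-1\ge1$, the measure $\nu_{s,\mu}$ is compound Poisson with rate $\mu/t$ and geometric jumps of mean $t$. Its mean is $\mu$ and its variance is $s\mu$. In particular, $\nu_{1,\mu}=\mathrm{Poi}(\mu)$.

Fix $0<\eta\le1/2$. Write

$$Q=Q(s):=2|1+s|/\eta\ge4,\qquad \|\nu\|:=\sum_j|\nu(j)|.$$

**Lemma 2** *There is an absolute constant $C_1$ such that:*

*(i) If $\operatorname{Re}s\ge\eta$, then $\|\nu_{s,\mu}\|\le Q^{C_1}$ and $\sum_j|j-\mu||\nu_{s,\mu}(j)|\le Q^{C_1}\min\{\mu,\sqrt\mu\}$.*

*(ii) If $b\ge1$ and $\operatorname{Re}s\ge b+\eta$, then $\|\omega_{s,b}^{*N}\|\le Q^{C_1}$ for all integers $N\ge0$, and $\sum_jj|\omega_{s,b}(j)|\le Q^{C_1}$.*

**Proof** Write $\psi(\theta):=\psi_s(e^{\mathrm i\theta})$ for $|\theta|\le\pi$. The modulus of its denominator is at least $|s+1|-|s-1|\ge4/Q$ and at most $Q$. Since $\psi'(0)=-\mathrm i$, it follows that

$$|\psi|\ge|\theta|/Q,\qquad|\psi|+|\psi'|+|\psi''|\le Q^C,\qquad|\psi'+\mathrm i|\le Q^C|\theta|.$$

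Moreover, $2/\psi_s(z)=s+\frac{1+z}{1-z}$, and the last fraction is imaginary on the unit circle. Therefore

$$\operatorname{Re}\psi=\tfrac12(\operatorname{Re}s)|\psi|^2\ge\theta^2/Q^3.\tag{3}$$

Under the hypothesis of (ii), the same identity gives

$$|1-b\psi|^2=1-b(\operatorname{Re}s-b)|\psi|^2\le e^{-2\theta^2/Q^3}.\tag{4}$$

We convert these estimates into bounds on total variation. Given a measure $\nu$ and a real $y$, let $h(\theta):=\sum_j\nu(j)e^{\mathrm i(j-y)\theta}$. Suppose that, for some $\lambda\ge1$,

$$|h|+|h''|/\lambda\le Q^C(1+\lambda\theta^2)e^{-\lambda\theta^2/Q^3}\quad\text{on }[-\pi,\pi].\tag{5}$$

Put $z_j:=(j-y)/\sqrt\lambda$. Parseval's identity gives $\sum_j(1+z_j^4)|\nu(j)|^2\le Q^C/\sqrt\lambda$. Also, $\sum_j(1+|z_j|)^2/(1+z_j^4)\le C\sqrt\lambda$. By Cauchy–Schwarz,

$$\sum_j(1+|z_j|)|\nu(j)|\le Q^C.\tag{6}$$

For (i) with $\mu\ge1$, take $y=\lambda=\mu$. Then $h=e^{-\mu(\psi+\mathrm i\theta)}$ and

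$$|h''|\le(\mu|\psi''|+\mu^2|\psi'+\mathrm i|^2)|h|.$$

Thus (3) implies (5), and (6) proves the claim.

For $\mu<1$, we have $|e^{-\mu\psi}|\le1$ and $|(e^{-\mu\psi})''|\le Q^C\mu$. The first bound gives $|\nu_{s,\mu}(0)|\le1$. The second, with Parseval and Cauchy–Schwarz, gives $\sum_jj|\nu_{s,\mu}(j)|\le Q^C\mu$. Both claims in (i) follow.

For (ii), let $g:=e^{-\mathrm ib\theta}(1-b\psi)$. Then $g'(0)=0$. Since $b\le Q$, we have $|g''|\le Q^C$ and $|g'|\le Q^C|\theta|$. For $N\ge1$, the function $h=g^N$ satisfies

$$h''=Ng^{N-1}g''+N(N-1)g^{N-2}(g')^2,$$

where the last term is absent if $N=1$. By (4), condition (5) holds with $\lambda=N$ and $y=bN$. Inequality (6) bounds $\|\omega_{s,b}^{*N}\|$, and its case $N=1$ bounds the first moment. The case $N=0$ is immediate. ∎

## Appendix D. From One Coordinate to Many

All measures in this appendix are discrete with exponentially decaying tails.

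**Lemma 3** *Let $g:\mathbb R_+^V\to\mathbb R$ have order $r$ and at most polynomial growth. Let $\nu_v$ be complex measures of total mass 1. Suppose $|\nu_v|\le A\rho_v$, where $A\ge1$ and each $\rho_v$ is a probability measure. Assume that*

$$\Big|\int g\,d\bigotimes_v\rho_v'\Big|\le B$$

*for all probability measures $\rho_v'\le2\rho_v$. Then*

$$\Big|\int g\,d\bigotimes_v\nu_v\Big|\le(9A)^{2r}B.$$

**Proof** Write $d\nu_v/d\rho_v=1+\alpha_v+\mathrm i\beta_v$. The real functions $\alpha_v,\beta_v$ have mean zero, with $|\alpha_v|\le2A$ and $|\beta_v|\le A$. Define

$$P(y,z):=\int g\prod_v\Big(1+\frac{y\alpha_v+z\beta_v}{3A}\Big)\,d\bigotimes_v\rho_v .$$

For $y,z\in[-1,1]$, each factor is a probability density bounded by 2. Hence $|P(y,z)|\le B$ there.

We claim that $P$ has degree at most $r$. If $|S|>r$, each summand of $g$ ignores some coordinate in $S$, so

$$\sum_{T\subseteq S}(-1)^{|T|}g(x|_{x_T=0})=0.$$

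Thus $g$ is a linear combination of functions of polynomial growth that each ignore a coordinate in $S$. It is therefore orthogonal to every product over $v\in S$ of bounded mean-zero functions of $x_v$. Expanding the product in $P$ proves the claim.

Bernstein's growth inequality states that a polynomial of degree at most $r$, bounded by $B$ on $[-1,1]$, is bounded by $B\max_\pm|w\pm\sqrt{w^2-1}|^r$ at $w\in\mathbb C$. For $|w|\ge1$, this is at most $B(3|w|)^r$. Apply it in each variable to $P(3A,3A\mathrm i)=\int g\,d\bigotimes_v\nu_v$. ∎

Define

$$\phi(s):=\int f(y/m)\,d\Big(\bigotimes_v\nu_{s,mp_v}\Big)(y).$$

This function is holomorphic on $\operatorname{Re}s>0$, and $\phi(1)=\Phi(p)$.

**Lemma 4** *There is an absolute integer $C_0$ such that:*

*(i) If $\operatorname{Re}s\ge\eta$, then $|\phi(s)-f(p)|\le Q^{C_0r}W(p)$.*

*(ii) If $b\ge1$ and $\operatorname{Re}s\ge b+\eta$, then $\hat\phi_s$ is $Q^{C_0r}/m$-Lipschitz in each count. For independent $N_v\sim\mathrm{Poi}(mp_v/b)$, it satisfies $\mathbb E\hat\phi_s(N)=\phi(s)$.*

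**Proof** Let $A:=Q^{C_1}$. For (i), write $\nu_v:=\nu_{s,mp_v}$ and take

$$\rho_v:=|\nu_v|/A+(1-\|\nu_v\|/A)\,\delta_{mp_v}.$$

Lemma 2 gives $\sum_v\int|y_v/m-p_v|\,d\rho_v\le W(p)$. By Lipschitzness, Lemma 3 applies to $g(y)=f(y/m)-f(p)$ with $B=2W(p)$.

For (ii), abbreviate $\omega:=\omega_{s,b}$. Since $\omega$ has total mass 1,

$$\hat\phi_s(N+e_v)-\hat\phi_s(N)=\sum_j\omega(j)\int\Big[f\Big(\frac{y+je_v}m\Big)-f\Big(\frac ym\Big)\Big]\,d\bigotimes_w\omega^{*N_w}.$$

The bracket has order $r$ and is bounded by $j/m$. Apply Lemma 3 with $\rho_w=|\omega^{*N_w}|/\|\omega^{*N_w}\|$, and sum over $j$ using Lemma 2. The difference is at most $(9A)^{2r}A/m$.

Finally, $\mathbb E(1-b\psi_s)^{N_v}=e^{-mp_v\psi_s}$, so $\mathbb E\omega^{*N_v}=\nu_{s,mp_v}$. The series converges absolutely by Lemma 2, and independence gives unbiasedness. ∎

## Appendix E. Performance of the Contour Estimator

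We prove Theorem 1 with the parameters of Section 4. Put $B:=(4/\eta)^{C_0r+1}$.

On either line $\operatorname{Re}s=x\in\{\eta,b+\eta\}$, we have $|s-1|\ge\eta$, and hence $|1+s|\le3|s-1|/\eta$. Since $\int|1+s|^{-2}|ds|\le\pi$ on these lines,

$$\frac1{2\pi}\int_{\operatorname{Re}s=x}Q^{C_0r}\frac{|K(s)|}{|s-1|}\,|ds|\le Be^{L(x-1)}.\tag{7}$$

**Bounding the bias** By Lemma 4 and $f(0)=0$,

$$|\phi(s)|\le2dQ^{C_0r}\quad(\operatorname{Re}s\ge\eta),\qquad|\hat\phi_s(N)|\le Q^{C_0r}\|N\|_1/m\quad(\operatorname{Re}s=b+\eta).$$

The second bound permits exchanging the expectation and the integral. The first shows that $\phi(s)K(s)/(s-1)=O(|s|^{-2})$ in the strip between the lines. Its only possible pole there is at $s=1$, with residue $\phi(1)$. Moving the line to $\operatorname{Re}s=\eta$ and using (7) gives

$$|\mathbb E\hat f-\phi(1)|\le2dBe^{-L+\eta L}.$$

**Bounding the deviation** By Lemma 4 and (7), $\hat f$ is $Be^{L(b+\eta-1)}/m$-Lipschitz in each count. Since $n'\ge n/2$,

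$$L(b-a)\le4aL\sqrt{u/n}=2\sqrt{u/n}\,\log(n/u)\le2.$$

Thus $e^{Lb}\le e^2\sqrt{n/u}$. Apply Lemma 1 with $t=1$ and $\Lambda=dn'$. With probability at least $1-2e^{-u}$,

$$|\hat f-\mathbb E\hat f|\le4\sqrt{dnu}\,\frac{Be^{L(b+\eta-1)}}m\le4e^2\sqrt d\,Be^{-L+\eta L}.$$

By (2), an overrun has probability at most $de^{-2u}$. The total failure probability is therefore at most $3de^{-u}=\delta$.

By (1), $|\phi(1)-f_m(p)|\le d/\sqrt m\le de^{-L}$. Finally, $\eta L\le r$ and $1/\eta=2+L/r$. Adding the three errors proves the theorem. ∎

## Appendix F. Performance of the Bootstrap Estimator

**Lemma 5** *Suppose $J\ge1$. Let $g$ be holomorphic on $\operatorname{Re}s>0$, with $|g(s)|\le(4|1+s|)^{J-1}$ for $\operatorname{Re}s\ge1/2$. Then*

$$\Big|g(1)-\sum_lc_lg(s_l)\Big|\le\beta:=e^{-D/(16a)}.$$

*Moreover, $\sum_l|c_l|\le22^D$.*

**Proof** Let

$$R(s):=\Big(\frac2{1+s}\Big)^J\prod_{l=1}^D\frac{(s_l-1)(s_l+s-1)}{s_l(s_l-s)}.$$

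The function $R(s)/(s-1)$ has residue 1 at $s=1$ and residue $-c_l$ at $s=s_l$. On the line $\operatorname{Re}s=1/2$, we have $|s_l+s-1|=|s_l-s|$. Since $s_l\le8a$, on that line

$$|R(s)|\le|2/(1+s)|^Je^{-D/(8a)}.$$

The function $g(s)R(s)/(s-1)$ is $O(|s|^{-2})$ at infinity in the half-plane $\operatorname{Re}s\ge1/2$. The residue theorem bounds the error by

$$\frac{8^{J-1}e^{-D/(8a)}}{2\pi}\int_{\operatorname{Re}s=1/2}\frac{2\,|ds|}{|s-1|^2}\le8^Je^{-D/(8a)}\le\beta.$$

For the coefficients, use $s_h+s_l\le16a$ and $|s_h-s_l|=4a|h-l|/D$. Then

$$\sum_l|c_l|\le\sum_l\frac{2(4D)^{D-1}}{(l-1)!\,(D-l)!}=\frac{2(8D)^{D-1}}{(D-1)!}\le(8e)^D\le22^D.\qquad∎$$

**Proof of Theorem 2** The condition $D\ge Car$ ensures $J-1\ge C_0r$ and $\beta\le1/2$. Put $S:=\sum_lc_l$. Lemma 5 with $g=1$ gives $|S-1|\le\beta$.

Next let $g:=\phi-f(p)$. Lemma 4 with $\eta=1/2$ allows us to apply Lemma 5 to $g/W(p)$. We have $\mathbb Ef(Z_l/m)=\phi(s_l)$, and $|g(1)|\le2W(p)$ by (1). Therefore

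$$|\mathbb E\hat f_D-\phi(1)|\le\frac{|\sum_lc_lg(s_l)-g(1)|+|1-S|\,|g(1)|}S\le6\beta W(p).$$

Since $2a\le t_l\le4.5a$, Lemma 1 applies with $\Lambda=dm/t_l\ge u$. Except with probability $2e^{-u}$,

$$|f(Z_l/m)-\phi(s_l)|\le4\sqrt{dt_lu/m}\le9\sqrt{du/n}.$$

By (2), each of the $dD$ Poisson sizes exceeds $n$ with probability at most $e^{-n/8}$. A union bound, the estimate $\sum_l|c_l|/S\le2\cdot22^D$, and (1) complete the proof. ∎

## Appendix G. Lower Bounds

For a signed measure $U$ on $\mathbb R_+^q$, let $UP_b$ denote its image under the channel that maps $\mu$ to independent counts $\mathrm{Poi}(\mu_v/b)$.

### G.1. A Prior for One Coordinate

**Lemma 6** *For every $\ell\ge1$, there are a probability measure $\rho_\ell$ and a signed measure $\sigma_\ell$ on $\mathbb R_+$ such that*

$$|\sigma_\ell|\le\rho_\ell,\qquad\int d\sigma_\ell=\int\mu\,d\sigma_\ell=0,\qquad\int\mu^2d\rho_\ell\le2,$$

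*and, for all $b\ge1$,*

$$\gamma_\ell:=\int e^{-2\mu}d\sigma_\ell\ge c\ell^{-3}e^{-\ell},\qquad\chi_\ell:=\sum_j\frac{(\sigma_\ell P_b)(j)^2}{(\rho_\ell P_b)(j)}\le Cb^3e^{-2b\ell}.$$

**Proof** On $\operatorname{Re}w>0$, let

$$H(w):=e^{-2\ell/w}\frac{w^6}{(1+w)^8}.$$

Each differentiation lowers the power of $w$ by at most two. Hence

$$|H^{(j)}(w)|\le C\ell^j\frac{|e^{-2\ell/w}|}{|1+w|^2}\qquad(0\le j\le3).\tag{8}$$

The Paley–Wiener theorem states that a holomorphic function on the right half-plane, with bounded $L^2$ norms on vertical lines, is the Laplace transform of an $L^2(\mathbb R_+)$ function. Thus $H(w)=\int_0^\infty e^{-w\mu}h(\mu)\,d\mu$, and $h$ is real because $H$ is real on $(0,\infty)$.

Plancherel's identity and (8) give $\|\mu^jh\|_2\le C\ell^j$ for $j\le3$. By Cauchy–Schwarz, $\int(1+\mu^2)|h|\le C_2\ell^3$. Define

$$\sigma_\ell:=\frac{h(\mu)\,d\mu}{2C_2\ell^3},\qquad\rho_\ell:=|\sigma_\ell|+(1-\|\sigma_\ell\|)\frac{3\,d\mu}{(1+\mu)^4}.$$

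The density $3(1+\mu)^{-4}$ has second moment 1. Also, $H(0+)=H'(0+)=0$ and $H(2)=2^63^{-8}e^{-\ell}$. This proves every claim except the bound on $\chi_\ell$.

The generating function of $\sigma_\ell P_b$ is $H((1-z)/b)/(2C_2\ell^3)$. For $|z|<1$, we have $\operatorname{Re}\frac1{1-z}>\frac12$. By (8), this generating function and its second derivative are bounded by $Ce^{-b\ell}$. Parseval's identity yields

$$\sum_j(1+j)^4(\sigma_\ell P_b)(j)^2\le Ce^{-2b\ell}.$$

Let $\Gamma$ have the gamma distribution with shape $j+1$ and scale 1. Since $\|\sigma_\ell\|\le1/2$, Jensen's inequality gives

$$(\rho_\ell P_b)(j)\ge\tfrac32b\,\mathbb E(1+b\Gamma)^{-4}\ge cb^{-3}(1+j)^{-4}.$$

Combining the last two displays proves the lemma. ∎

### G.2. From Priors to Properties

From now on, assume the hypotheses of Theorem 3 and set $b:=a/(1+1/\log n)\ge a/2$.

**Lemma 7** *Let $q\le2\log n$. Let $U_0,U_1$ be probability measures on $\mathbb R_+^q$ with the same mean vector and with coordinate second moments at most 4. Let $g:\mathbb R_+^q\to[-q,q]$ be 1-Lipschitz in each coordinate. Suppose*

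$$\chi^2(U_1P_b\|U_0P_b)\le\frac1{10dm},\qquad\int g\,d\big((U_1-U_0)P_1\big)\ge q\Delta,\qquad\Delta\ge n^{-0.45}.$$

*Then some Lipschitz property of order $q$ has no estimator of $f_m$ with error at most $d\Delta/20$ and success probability at least $2/3$ at every $p$. The property is additive if $q\le d$.*

**Proof** Let $k':=q\lfloor m/(2q)\rfloor$ and $k:=k'+1$. Choose disjoint blocks $B$ of size $q$ covering at least half of $[d]\times[k']$. If $q\le d$, choose each block within the coordinates of one symbol. On the whole orthant, define

$$f(x):=\frac1m\sum_Bg(mx_B).$$

Under hypothesis $h\in\{0,1\}$, draw the vectors $mx_B$ independently from $U_h$. Set the uncovered coordinates of $[d]\times[k']$ to zero. Give symbol $k$ deterministic masses so that $\mathbb E\|x_i\|_1=1$ for every $i$. These masses are nonnegative and are the same under both hypotheses. Put $p_i:=x_i/\|x_i\|_1$, choosing any distribution if $x_i=0$.

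The two means of $\Phi(x)$ differ by at least $dk'\Delta/(2m)\ge d\Delta/8$. Independence of the blocks gives

$$\operatorname{Var}\Phi(x)\le dq/m,\qquad\operatorname{Var}\|x_i\|_1\le2q/m.$$

Since $\|p_i-x_i\|_1=|1-\|x_i\|_1|$, (1) shows that, under either hypothesis,

$$\mathbb E|f_m(p)-\mathbb E\Phi(x)|\le4d\sqrt{q/m}=o(d\Delta).$$

Now observe counts $N_v\sim\mathrm{Poi}(mx_v/b)$, independent given $x$. The total count of each distribution has mean $n+n/\log n$ and variance at most $Cqn$. By Chebyshev's inequality and $d\le\sqrt n$, all $d$ totals are at least $n$ with probability $1-o(1)$. On this event, randomly ordering the observations supplies $n$ independent draws from each $p_i$.

An estimator with the stated guarantee would therefore distinguish the hypotheses with both error probabilities at most $1/3+o(1)$. The two laws of $N$ would have total variation distance at least $1/3-o(1)$.

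However, there are at most $dm$ independent blocks. The $\chi^2$ divergence between the two laws is thus at most $e^{0.1}-1$, so their total variation distance is below $0.17$. This is a contradiction for large $n$. ∎

### G.3. Proof of Theorem 3

We have $\log(nd)/(2b)\le\bar L+1$ and $m=an\le2bn$. By Lemma 6, we can choose an absolute $C_3\ge1$ such that $L':=\bar L+C_3$ satisfies

$$e^{-2bL'}\le\frac1{10dm},\qquad\chi_\ell\le\frac{e^{-2b(\ell-L')}}{10dm}\quad(\ell\ge1).\tag{9}$$

Let $\zeta(y):=\cos(\pi y)$, so that $\mathbb E\zeta(\mathrm{Poi}(\mu))=e^{-2\mu}$. In each case below, we verify the hypotheses of Lemma 7 with $\Delta\ge c\ell_*^{-3}e^{-\ell_*}$. The requirement $\Delta\ge n^{-0.45}$ then follows from $\bar L\le\frac38\log n$.

**One coordinate** Take $q=1$, $U_0=\rho_{L'}$, $U_1=\rho_{L'}+\sigma_{L'}$ and $g=\zeta/4$. By (9), Lemma 7 applies with $\Delta=\gamma_{L'}/4$. This proves the theorem when $a<a_0$ or when $r$ is at most an absolute constant.

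**A code** In the remaining cases, let $q:=\min\{r-1,\lfloor\log n\rfloor\}$. Fix an absolute $\ell_0$ such that $\chi_{\ell_0}\le e^{-b}$ for all $b\ge1$. Write $\rho,\sigma,\gamma$ for the corresponding objects in Lemma 6.

The Gilbert–Varshamov bound states that, for every fixed rate below 1, there are binary linear codes of every sufficiently large length with at least that rate and with relative distance bounded below. Taking the dual of such a code gives a subgroup $\mathcal C\subseteq\{\pm1\}^q$ with

$$\log|\mathcal C|\le\gamma^2q/8,\qquad\text{dual distance at least }4\alpha q,$$

for an absolute $\alpha>0$. Define

$$T_0:=\rho^{\otimes q},\qquad T_1:=\frac1{|\mathcal C|}\sum_{z\in\mathcal C}\bigotimes_v(\rho+z_v\sigma).$$

Expand the likelihood ratio of $T_1P_b$ with respect to $T_0P_b$ into orthogonal products. Averaging over $\mathcal C$ retains exactly the supports of dual codewords. Hence, for $a_0\ge2/\alpha$,

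$$\chi^2(T_1P_b\|T_0P_b)=\sum_{\emptyset\ne S\in\mathcal C^\perp}\chi_{\ell_0}^{|S|}\le2^qe^{-4\alpha bq}\le e^{-2\alpha bq}.\tag{10}$$

Let $\vartheta:=\int e^{-2\mu}d\rho$ and

$$G(y):=\frac14\max_{z\in\mathcal C}\sum_vz_v(\zeta(y_v)-\vartheta).$$

This function is 1-Lipschitz in each coordinate and bounded by $q/2$. Under $T_0P_1$, Hoeffding's lemma bounds its mean by $\frac14\sqrt{2q\log|\mathcal C|}\le\gamma q/8$. Under $T_1P_1$, the sampled codeword gives mean at least $\gamma q/4$. Thus

$$\int G\,d\big((T_1-T_0)P_1\big)\ge\gamma q/8.\tag{11}$$

If $\alpha q\ge L'$, then (9)–(11) allow us to apply Lemma 7 with the constant $\Delta=\gamma/8$.

**Combining the constructions** Suppose instead that $\alpha q<L'$. For sufficiently large $a_0$ and $n$, we have $L'\le\alpha\lfloor\log n\rfloor$, so $q=r-1$. Put $\ell:=1+L'-\alpha q$. On blocks of size $q+1=r$, take

$$U_0:=\rho_\ell\otimes\frac{T_0+T_1}2,\qquad U_1:=U_0+\sigma_\ell\otimes\frac{T_1-T_0}2,\qquad g(y_0,y):=\frac{\zeta(y_0)G(y)}{2q}.$$

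Both $U_0$ and $U_1$ are probability measures, and their one-dimensional marginals agree. The function $g$ is 1-Lipschitz in each coordinate. By (9) and (10),

$$\chi^2(U_1P_b\|U_0P_b)\le\chi_\ell\,\chi^2(T_1P_b\|T_0P_b)\le\frac1{10dm}.$$

By (11), the difference of the means of $g$ is at least $\gamma\gamma_\ell/32$. We may therefore take $\Delta=\gamma\gamma_\ell/(32r)$. With $c_1:=\alpha/2$, we have $\ell\le\ell_*+C-\alpha r/2$. Consequently,

$$\Delta\ge c\,\ell_*^{-3}e^{-\ell_*}\frac{e^{\alpha r/2}}r\ge c\,\ell_*^{-3}e^{-\ell_*}.$$

In all three cases, the blocks have size at most $r$. The property is therefore additive when $r\le d$. ∎

## Appendix H. Proofs of the Corollaries

**Proof of Corollary 1** The factor $a=1$ is feasible, because the Efron–Stein inequality bounds the variance of the empirical estimator by $2d/n$. Theorem 1 with $\delta=1/3$ shows that every factor with $L\ge C(r+\log(1/\varepsilon))$ is feasible. Here $L=(1-o(1))(\log n)/(2a)$.

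Conversely, if $a\ge\max\{2,a_0\}$ is feasible, Theorem 3 gives $\varepsilon\ge c\ell_*^{-3}e^{-\ell_*}$. For small $\varepsilon$, this forces $\bar L\ge c_1r+\frac12\log(1/\varepsilon)$. This proves the first statement.

Under the additional assumptions, Theorem 1 needs only $L=(1+o(1))\log(1/\varepsilon)$. Theorem 3 requires $\bar L\ge(1-o(1))\log(1/\varepsilon)$. Since $\bar L/L\to1$, the second statement follows. The additive case follows from the last sentence of Theorem 3. ∎

**Proof of Corollary 2** If $\log k\le Cr$, use the empirical estimator, whose mean absolute error is at most $d\sqrt{k/n}$.

Otherwise, apply Theorem 2 with

$$D=\lfloor(\log k)/13\rfloor,\qquad a=\lfloor D/(Cr)\rfloor\ge1,\qquad u=\log(9dD).$$

The stated sample size, with a large enough constant, ensures $u\le n/16$. Since $22^D\le k^{1/4}$, each term in Theorem 2 is $O(d\sqrt{k/m})$. By (1), so is $|f_m(p)-f(p)|$. Finally, $m=\Theta(n(\log k)/r)$. ∎

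**Proof of Corollary 3** By Buhrman et al. (1999), some multilinear polynomial $P$ of degree $O(\sqrt{d\log(1/\varepsilon)})$ approximates $\prod_iy_i$ to within $\varepsilon$ on $\{0,1\}^d$. Define

$$g(x):=\sum_j\int_0^1\mathbb 1_{x_1(j)>t}\;P\big(\mathbb 1_{x_1(j)>t},\dots,\mathbb 1_{x_d(j)>t}\big)\,dt.$$

This property has order $r=\deg P+1$ and is 2-Lipschitz in each coordinate. On $\Delta_k^d$, we have $|g-f|\le\varepsilon\sum_jx_1(j)=\varepsilon$, so $|g_m-f_m|\le\varepsilon$.

Apply Theorem 1 to $g/2$ with $\delta=1/3$. The assumption on $a$ gives $L\ge C(r+\log(d/\varepsilon))$. Hence the error in estimating $g_m$ is at most $2de^{-L/2}\le\varepsilon$. ∎

## Appendix I. Estimating the Distance from Independence

We prove Theorem 4. Define $f(x):=\|x_0-x_1\otimes\dots\otimes x_d\|_1$ on the whole orthant, without clipping. It has polynomial growth and order $r=d+1$.

Take $D=\lfloor(\log\kappa)/13\rfloor$ and $a=\lfloor D/(Cr)\rfloor\ge1$. Use $\hat f_D$, replacing $m$ by $m_i:=an_i$ for the coordinates of distribution $i$. For any fixed large constant $A$, sample sizes of the stated orders ensure

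$$m_0\ge Ak_0/\varepsilon^2,\qquad m_i\ge Ad^2k_i/\varepsilon^2\quad(i\in[d]).$$

The corresponding quantity $W$ satisfies $W\le\sum_{i=0}^d\sqrt{k_i/m_i}\le2\varepsilon/\sqrt A\le1/2$.

**Bounding the bias** Expanding the tensor product gives

$$|f(x)-f(p)|\le\prod_{i=0}^d(1+\|x_i-p_i\|_1)-1.$$

Under each product measure used in the proof of Lemma 4(i), the right side has mean at most $e^{2W}-1\le4W$. The same bound holds under Poisson sampling. Thus Lemma 4(i) and the last inequality of (1) hold with $2W$ in place of $W$. The bias argument of Appendix F now gives $|\mathbb E\hat f_D-f(p)|=O(W)$.

**Bounding the variance** Let $Y$ be the normalized count vector at node $s_l$. A coordinate $v$ of distribution $i$ has variance $s_lp_v/m_i$, and $\mathbb E\|Y_i\|_1^2=1+s_l/m_i$.

The Lipschitz constant of $f$ in a coordinate of $Y_0$ is 1. In a coordinate of $Y_i$ with $i\ge1$, it is at most $\prod_{h\in[d]\setminus\{i\}}\|Y_h\|_1$. The Efron–Stein inequality therefore gives

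$$\operatorname{Var}f(Y)\le Te^T,\qquad T:=\sum_{i=0}^d\frac{s_l}{m_i}\le\frac{16a\varepsilon^2}{A\kappa}.$$

The normalized coefficients have total absolute value at most $2\kappa^{1/4}$, and $a\le\log\kappa$. Hence $\hat f_D$ has standard deviation $O(\varepsilon/\sqrt A)$.

Finally, an overrun has probability at most $D\sum_ie^{-n_i/8}\le8D\sum_i1/n_i=O(1/A)$. For sufficiently large $A$, Chebyshev's inequality completes the proof. ∎
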